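\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{Age of Information for Power-Saving Devices with Arbitrary Traffic: The Exact Worst-Case Price of Sleeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device in discontinuous reception (DRX) cannot see the updates that arrive while it sleeps. We determine what this costs in Age of Information (AoI) on a slotted, error-free downlink where the base station chooses each sleep time. For any traffic with known statistics and any $\eps>0$, a randomized policy keeps every age-violation probability, in every slot, within a factor $1+\eps$ of an always-on receiver. It uses at most $1+1/(2\eps)$ wake-ups per update in expectation. For every $\eps$, this number is optimal in the worst case over traffic. Without any statistics, one policy attains the same two factors in the long run on every arrival sequence whose always-on average AoI is bounded. For a known age penalty plus a cost per wake-up, the best randomized competitive ratio valid for all nondecreasing penalties is $1+1/\sqrt2$. In contrast, fixed DRX timers can need arbitrarily many wake-ups per update to meet the same age-violation target.
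\end{abstract}

\section{Introduction}
A User Equipment (UE) that follows a remote process needs both fresh information and a long battery life. The freshest possible receiver is always on, yet it uses only the slots in which an update arrives. A UE that could wake in exactly these slots would lose no freshness. The obstacle is that a sleeping UE cannot be told that an update has arrived.

Discontinuous reception (DRX) handles this obstacle with timers. Lin, Lin and Wei \cite{lin23} began the study of its effect on the Age of Information (AoI) \cite{yates21}. For Poisson traffic they computed the peak average AoI and found by simulation that well-chosen timers stay close to the always-on lower bound. Their sequel \cite{lin26} gives the time-average AoI (TAoI) in closed form and optimizes the timers for the peak average. These works lead to a question about sleeping receivers in general: \emph{how often must a receiver wake up to be almost as fresh as one that never sleeps, whatever the traffic and whatever the policy?} The question is particular to AoI, because the always-on packet delay is zero and admits no relative approximation.

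Related studies of age and energy put the transmitter or the server to sleep \cite{bedewy21,xu22}, or let the scheduler observe its opportunities for free. In \cite{saurav21} the scheduler sees each arrival. In \cite{tseng19,hsu25} it sees in each slot whether an update is possible, and the optimal competitive ratio for a constant update cost tends to $e/(e-1)$. The work \cite{ramani24} solves a Bernoulli model in which the reader is notified of every update, and leaves the unnotified reader open. Outside AoI, the closest subject is the inspection of a system for a hidden failure \cite{barlow63}. From it we borrow the ideas of a checking density \cite{keller74}, of checks placed at quantiles \cite{munford72}, and of randomizing over a one-parameter family of schedules \cite{diamond82}. Those works minimize one expected loss for one failure. We control the whole age distribution under an arbitrary stream of updates.

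Let
\begin{equation}
\alpha=1+\eps,\qquad \beta=1+\frac{1}{2\eps}.
\end{equation}
For the slotted, error-free downlink of Section~\ref{sec:model}, we prove the following. All guarantees are in expectation.
\begin{enumerate}
\item For any known traffic law, $\beta$ wake-ups per update keep all age-violation probabilities within a factor $\alpha$ of the always-on UE in every slot (Theorem~\ref{thm:quantile}). Under any nondecreasing energy model, the same policy uses at most $\alpha\beta$ times the energy of a UE that wakes only at arrivals.
\item For a known age penalty, the factors $(\alpha,\beta)$ hold for penalty plus wake-up cost on every arrival sequence, even against a schedule that knows the future (Theorem~\ref{thm:clock}).
\item One policy that knows only $\eps$ attains $(\alpha,\beta)$ in the long run, for all thresholds and for TAoI, whenever the always-on TAoI is bounded (Theorem~\ref{thm:universal}).
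\item For every $\eps$, the factor $\beta$ cannot be lowered, even for known renewal traffic and one age threshold (Theorem~\ref{thm:converse}). As $\eps\to0$, its leading term is also needed for sparse Bernoulli traffic with one threshold, and for TAoI under Rayleigh traffic (Theorem~\ref{thm:first}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:known} and~\ref{sec:unknown} give the policies for known and unknown traffic. Section~\ref{sec:lower} proves the lower bounds and compares with DRX timers, and Section~\ref{sec:end} closes the paper.

\section{System model}\label{sec:model}
\subsection{Status update system with a sleeping UE}
Time is divided into slots $t=0,1,\dots$. Let $u(t)$ be the generation slot of the freshest packet at the base station (gNB) in slot $t$. The traffic $u$ is any nondecreasing integer sequence, fixed or random, with $u(0)=0$ and $u(t)\le t$. This allows bursts, as well as delay, loss and reordering before the gNB. As in \cite{lin23}, downlink transmission is immediate and free of errors.

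A \emph{schedule} is a set $S\ni0$ of monitored slots, which we call \emph{wake-ups}. In each of them the UE can obtain the freshest packet. With $L_S(t)=\max(S\cap[0,t])$, its age is
\begin{equation}
\Delta_S(t)=t-u(L_S(t)).
\end{equation}
A \emph{gap} of $S$ is an interval $[l,r)$ between consecutive wake-ups, with $r=\infty$ after a last one.

A random schedule is a \emph{sleep policy} if, at each wake-up $v$, the next wake-up is a function of $u(0),\dots,u(v)$ and of a random seed independent of $u$. The gNB computes this slot and signals it to the UE. Every setting of the DRX timers is a sleep policy.

We compare a sleep policy with a \emph{reference} schedule $R$. A reference is \emph{causal} if the event $t\in R$ is decided by $u(0),\dots,u(t)$ and an independent seed. This models a UE with an ideal wake-up radio. The main example is
\begin{equation}
R_0=\{0\}\cup\{t\ge1:u(t)>u(t-1)\}.
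\end{equation}
It wakes once per update and has the always-on age $t-u(t)$, which no schedule can improve.

\subsection{Freshness and power metrics}
A \emph{penalty} is a family of nondecreasing functions $f_t\ge0$ of the age. Over $T$ slots we put
\begin{equation}
J_S(T)=\sum_{t<T}f_t(\Delta_S(t)),\quad N_S(T)=|S\cap[0,T)|.
\end{equation}
For $f_t(x)=x$, the average $J_S(T)/T$ is the TAoI. For $f_t(x)=\one\{x\ge a\}$, we write $V^a_S(T)$ for $J_S(T)$, the number of slots that violate the threshold $a$. The sleep ratio is $\gamma=1-N_S(T)/T$.

For a finer account of power, let a gap of length $s$ cost energy $w(s)$, where $w$ is nondecreasing, $w(0)=0$ and $w(\infty)=\sup_s w(s)$. Let $\mathcal E_S(T)$ be the total energy of the gaps that start before $T$. The choice $w(s)=\min_i(c_i+p_is)$ for $s\ge1$ describes a radio with a listening mode and several sleep modes, with transition energies $c_i$ and powers $p_i$.

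\section{Sleep ratio and age distribution with known traffic}\label{sec:known}
\subsection{A geometric sum}
One distribution supplies both our first policy and the traffic that proves it optimal. Let $\xi,\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, and let $\Pr(G\ge k)=\alpha^{-k}$ for $k\ge0$, all independent. Define
\begin{equation}
W=\xi_1+\dots+\xi_G,\qquad \E[W]=\frac1{2\eps}.
\end{equation}
This is the stationary waiting time of an M/D/1 queue with load $1/\alpha$. Its tail $\Fb(y)=\Pr(W>y)$ equals $1$ for $y<0$. On $[0,\infty)$ it decreases continuously and strictly from $1/\alpha$ to $0$. Put
\begin{equation}
\Phi(y)=\E[(W+1-y)^+]=\int_{y-1}^\infty\Fb(z)\,\mathrm dz,
\end{equation}
so that $\Phi(0)=\beta$.

\begin{lemma}
For all $y,s\ge0$,
\begin{align}
\Pr(W+\xi>y)&=\int_{y-1}^y\Fb(z)\,\mathrm dz=\alpha\Fb(y),\label{eq:W1}\\
\Phi(y)&\le\alpha\beta\Fb(y),\label{eq:W2}\\
\Phi(y)-\Phi(y+s)&\le(s+\eps)\Fb(y).\label{eq:W3}
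\end{align}
\end{lemma}
\begin{proof}
Given $G\ge1$, which has probability $1/\alpha$, the sum $W$ has the law of $W+\xi$. This gives \eqref{eq:W1}.

Let $\nu$ be the first index with $\xi_1+\dots+\xi_\nu>y$, so that $W>y$ exactly when $G\ge\nu$. Condition on $\nu$, on $\xi_1,\dots,\xi_{\nu-1}$ and on $G\ge\nu$. The overshoot at step $\nu$ is then uniform on an interval $(0,\theta)$ with $\theta\le1$, and the later terms form a copy of $W$. Hence
\[
\int_y^\infty\Fb(z)\,\mathrm dz\le\Big(\frac12+\frac1{2\eps}\Big)\Fb(y)=\frac{\alpha}{2\eps}\Fb(y).
\]
Adding \eqref{eq:W1} gives \eqref{eq:W2}.

The left side of \eqref{eq:W3} equals $\alpha\Fb(y)+\int_y^{y+s-1}\Fb$. Since $\Fb$ is nonincreasing, this signed integral is at most $(s-1)\Fb(y)$ for either sign of $s-1$.
\end{proof}

\subsection{Quantile service policy}
Fix the law of $u$ and a causal reference $R$, which the gNB simulates. Let $\mathcal F_v$ be generated by $u(0),\dots,u(v)$ and the seed of $R$. Give each slot $v$ an independent phase $U_v$, uniform on $(0,1)$.

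The policy runs in epochs, the first of which starts at slot $0$. Suppose that an epoch starts at $v$, and let $x_v\le\infty$ be the first slot of $R$ after $v$. For $t\ge v$ define $q(t)$ and $z(t)\in[0,\infty]$ by
\begin{equation}\label{eq:z}
\begin{aligned}
q(t)&=\Pr(x_v>t\mid\mathcal F_v),\\
\Fb(z(t))&=\min\{q(t),1/\alpha\}.
\end{aligned}
\end{equation}
Thus $z$ is nondecreasing and $z(v)=0$. The UE wakes in slot $t>v$ when $(z(t-1),z(t)]$ contains a point of the lattice $U_v+\Z$. The first wake-up $\tau_v\ge x_v$ starts the next epoch. We call the wake-ups strictly between $v$ and $\tau_v$ \emph{checks}.

The list of slots is fixed at $v$, and at each of them the gNB knows whether $x_v$ has occurred. Hence this is a sleep policy.

\subsection{Age, wake-ups and energy}
\begin{theorem}\label{thm:quantile}
For any traffic law, any causal reference $R$ and any $\eps>0$, the quantile policy $S$ satisfies
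\begin{align}
\Pr(\Delta_S(t)\ge a)&\le\alpha\Pr(\Delta_R(t)\ge a),\label{eq:age}\\
\E[N_S(T)]&\le\beta\,\E[N_R(T)],\label{eq:count}\\
\E[\mathcal E_S(T)]&\le\alpha\beta\,\E[\mathcal E_R(T)]\label{eq:energy}
\end{align}
for all $t,a,T$ and all nondecreasing energy functions $w$.
\end{theorem}
\begin{proof}
We first study one epoch. Condition on $\mathcal F_v$ and the phases of the slots before $v$. These decide whether an epoch starts at $v$. Under this conditioning, $x_v$ has tail $q$ and is independent of $U_v$.

We may therefore generate $x_v$ and $W$ from one uniform variable $\zeta$, independent of $U_v$, so that $x_v>t$ when $\zeta<q(t)$ and $W>y$ when $\zeta<\Fb(y)$. By \eqref{eq:z},
\begin{equation}\label{eq:couple}
\{x_v>t\}=\{W>z(t)\}\quad\text{if }z(t)>0.
\end{equation}
This applies to every listed slot $t>v$.

Let $W'$ be the first lattice point above $W$. Then $W'-W$ is uniform and independent of $W$. If $z(t)\ge W'$, the point $W'$ lists a slot no later than $t$, and by \eqref{eq:couple} that slot is at least $x_v$. So \eqref{eq:W1} gives
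\begin{equation}\label{eq:epoch1}
\Pr(\tau_v>t)\le\Pr(W'>z(t))=\alpha\Fb(z(t))\le\alpha q(t).
\end{equation}
By \eqref{eq:couple}, distinct checks come from distinct lattice points in $(0,W)$. The expected number of checks is thus at most $\E[W]=\beta-1$.

A gap of $S$ in this epoch starts at a slot $l$ that is $v$ or a check, so $z(l)\le W$. Assign to it the first lattice point above $z(l)$. This point is at most $W+1$, and different gaps get different points. If the gap is longer than $s$, its point exceeds $z(l+s)\ge z(v+s)$. By \eqref{eq:W2}, the expected number of gaps longer than $s$ is at most
\begin{equation}\label{eq:epoch2}
\Phi(z(v+s))\le\alpha\beta\,q(v+s).
\end{equation}

Now remove the conditioning. Let $\Omega_v$ be the event that an epoch starts at $v$ and $t-u(v)\ge a$. By \eqref{eq:epoch1},
\begin{align*}
\Pr(\Delta_S(t)\ge a)&\le\sum_{v\le t}\Pr(\Omega_v,\ \tau_v>t)\\
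&\le\alpha\sum_{v\le t}\Pr(\Omega_v,\ x_v>t).
\end{align*}
The events in the last sum are disjoint because $\tau_v\ge x_v$. On each of them $L_R(t)\le v$, so $\Delta_R(t)\ge a$. This proves \eqref{eq:age}.

Different epochs start in different gaps of $R$. Hence at most $N_R(T)$ epochs start before $T$, and each has at most $\beta$ expected wake-ups. This proves \eqref{eq:count}.

If $x_v>v+s$, the gap of $R$ that contains $v$ is longer than $s$. So by \eqref{eq:epoch2}, among gaps starting before $T$, the expected number longer than $s$ is at most $\alpha\beta$ times as large for $S$ as for $R$. Multiplying by $w(s+1)-w(s)$ and summing over $s\ge0$ proves \eqref{eq:energy}.
\end{proof}

By \eqref{eq:age}, this one policy has $\E[J_S]\le\alpha\E[J_R]$ for every penalty, including TAoI and all moments of the age. For $R=R_0$ and update rate $\lambda$, its expected long-run sleep ratio is at least
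\begin{equation}
1-\lambda\Big(1+\frac1{2\eps}\Big).
\end{equation}
If each sleep must last $T_s^{\min}\ge1$ slots or more, as in \cite{lin23}, the UE stays awake through shorter pauses, and the bound becomes $1-\lambda\beta T_s^{\min}$. The proof uses only the packets obtained at epoch starts. A check therefore needs only a one-bit signal, and the gNB sends at most one packet per wake-up of $R$.

\section{Service policies for unknown traffic}\label{sec:unknown}
\subsection{Clock service policy}
Fix a penalty and a number $K>0$. For $v\le t$, let $g(t,v)=f_t(t-u(v))$ be the penalty in slot $t$ of a UE that last woke at $v$. It is nonincreasing in $v$ and is known at slot $v$.

Define a clock $M_t=m_0+\dots+m_t$, with $M_{-1}=0$ and $m_0=1$, by
\begin{equation}\label{eq:clock}
\begin{aligned}
m_t&=\min\Big\{1,\ \min_{0\le v<t}\mu(t,v)\Big\},\\
\mu(t,v)&=\max\Big\{\frac{g(t,v)}K,\ 1-M_{t-1}+M_{v-1}\Big\}.
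\end{aligned}
\end{equation}
Draw one uniform phase $U$. The UE wakes in slot $t$ when $(M_{t-1},M_t]$ meets $U+\Z$.

This rounding is standard in online algorithms \cite{bjn07,tseng19}. There the clock reacts to the current input, which a sleeping UE cannot follow. The clock \eqref{eq:clock} ignores an arrival until the UE has woken under every phase, and this makes it usable during sleep.

\begin{theorem}\label{thm:clock}
The clock policy $S$ is a sleep policy. For every fixed $u$, every schedule $R$ and every horizon $T$,
\begin{equation}\label{eq:two}
\E[J_S]\le J_R+\frac K2N_R,\qquad \E[N_S]\le N_R+\frac{J_R}K.
\end{equation}
In particular, for a wake-up cost $c>0$ and $K=c/\eps$,
\begin{equation}\label{eq:lagr}
\E[J_S+cN_S]\le\alpha J_R+\beta cN_R.
\end{equation}
For $\eps=1/\sqrt2$, the policy is $(1+1/\sqrt2)$-competitive.
\end{theorem}
\begin{proof}
Suppose that the UE wakes at $l$ and in no slot strictly between $l$ and $t$. Assume inductively that $m_0,\dots,m_{t-1}$ can be computed at $l$. Let $M_{t-1}+y$, with $0<y\le1$, be the next lattice point. The UE wakes at $t$ exactly when $m_t\ge y$.

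The preceding lattice point is at most $M_l$. So for $l<v<t$,
\[
\mu(t,v)\ge1-M_{t-1}+M_l\ge y.
\]
Thus the terms with $v\le l$ decide whether $m_t\ge y$, and they determine $m_t$ if $m_t<y$. These terms are known at $l$. By induction, so is the next wake-up.

Now let $[l,r)$ be a gap of $R$, cut off at $T$. For $l<t<r$, the bound $m_t\le\mu(t,l)$ gives
\[
M_t-M_{l-1}\le\max\Big\{M_{t-1}-M_{l-1}+\frac{g(t,l)}K,\ 1\Big\}.
\]
Since $m_l\le1$, we get $M_{r-1}-M_{l-1}\le1+\sum_{l\le t<r}g(t,l)/K$. The left side is the expected number of wake-ups in $[l,r)$. Summing over the gaps proves the bound on $N_S$.

If the UE sleeps in slot $t$, then $m_t<1$, so $m_t=\mu(t,v)$ for some $v<t$. This implies $M_t-M_{v-1}\ge1$, and hence $L_S(t)\ge v$. The penalty of the UE is then at most $g(t,v)\le Km_t$.

For $t\in[l,r)$, the UE sleeps throughout $[l,t]$ with probability $(1-M_t+M_{l-1})^+$. Otherwise its penalty is at most $g(t,l)$, which is that of $R$. The expected excess over the gap is therefore at most
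\[
K\sum_{t\ge l}m_t(1-M_t+M_{l-1})^+\le K\int_0^1(1-y)\,\mathrm dy=\frac K2.
\]
Summing over the gaps completes \eqref{eq:two}, and \eqref{eq:lagr} follows.
\end{proof}

As $R$ may depend on the future, we obtain a prophet inequality for the entire age distribution.

\begin{corollary}
Fix $T$ and any joint law of $(u,R)$, with $R$ not necessarily causal. Some sleep policy satisfies \eqref{eq:count} for this $T$, and \eqref{eq:age} for all $a$ and all $t<T$.
\end{corollary}
\begin{proof}
For each policy, form the vector of left sides minus right sides of \eqref{eq:count} and of \eqref{eq:age} for $1\le a\le t<T$. There are finitely many deterministic sleep policies on $T$ slots, so these vectors form a polytope.

Suppose that it misses the nonpositive orthant. Then some nonnegative weights $c$ and $\omega_{t,a}$ have a positive inner product with each of its points. By compactness we can take $c>0$. This contradicts the expectation of \eqref{eq:lagr} for $f_t(x)=\sum_{a\le x}\omega_{t,a}$.
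\end{proof}

\subsection{Universal service policy}
We can dispense with both the traffic law and the penalty by using Blackwell's approachability method \cite{blackwell56}. The gNB records its deficit on each threshold and uses the deficits as the next penalty.

Split time into consecutive blocks $I_1,I_2,\dots$ with $|I_j|=\lceil j^{1/7}\rceil$. Keep a vector $Q_j=(Q_j(a))_{a\ge0}$, with $Q_0=0$. If $Q_{j-1}(0)=0$, the UE wakes in every slot of $I_j$. Otherwise it runs a new clock policy from the first slot of $I_j$, with
\[
f_t(x)=\sum_{a=1}^xQ_{j-1}(a),\qquad K=Q_{j-1}(0)/\eps.
\]
In both cases it wakes in the first slot of the next block. There the gNB sets $Q_j=(Q_{j-1}+r_j)^+$, where, for $a\ge1$,
\begin{align*}
r_j(0)&=\E|S\cap I_j|-\beta(|R_0\cap I_j|+1),\\
r_j(a)&=\sum_{t\in I_j}\big[\Pr(\Delta_S(t)\ge a)-\alpha\one\{\Delta_{R_0}(t)\ge a\}\big].
\end{align*}
The averages are over the phase alone. The gNB can compute them, and $Q_j$ is determined by the traffic.

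\begin{theorem}\label{thm:universal}
For every fixed $u$ with $\sum_{t<T}(t-u(t))=O(T)$, the universal policy satisfies
\begin{align}
\E[N_S(T)]&\le\beta N_{R_0}(T)+O(T^{7/8}),\\
\sum_{a\ge1}\big(\E[V^a_S(T)]&-\alpha V^a_{R_0}(T)\big)^+=O(T^{7/8}).
\end{align}
Hence its expected TAoI and all its expected violation frequencies are at most $\alpha$ times the always-on values, plus $O(T^{-1/8})$.
\end{theorem}
\begin{proof}
We have $\langle Q_{j-1},r_j\rangle\le0$. If $Q_{j-1}(0)=0$, this holds because $r_j(a)\le0$ for $a\ge1$. Otherwise apply \eqref{eq:lagr} on $I_j$, with the first slot added to $R_0$. Its proof did not use $u(0)=0$. In the Euclidean norm it follows that
\begin{equation}\label{eq:drift}
\|Q_j\|^2\le\|Q_{j-1}\|^2+\|r_j\|^2.
\end{equation}

By time $T$, there are $k=O(T^{7/8})$ complete blocks, and all blocks begun have length at most $B=O(T^{1/8})$. Since the UE wakes at each block start,
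\[
\Delta_S(t)\le\Delta_{R_0}((t-B)^+)+B.
\]
Thus $\sum_{t<T}\Delta_S(t)=O(BT)$. The age grows by at most one per slot, so reaching age $x$ requires a total age of at least $x^2/2$. Hence $\Delta_{R_0}$, and with it $\Delta_S$, is $O(\sqrt T)$ before $T$.

Every entry of $r_j$ is $O(B)$. Also $\sum_{j\le k}\|r_j\|_1=O(BT)$, because an age equals the number of thresholds it violates. By \eqref{eq:drift}, $\|Q_k\|^2=O(B^2T)$. The vector $Q_k$ has $O(\sqrt T)$ nonzero entries, so
\[
\|Q_k\|_1=O(BT^{3/4})=O(T^{7/8}).
\]
Finally, $\sum_{j\le k}r_j\le Q_k$ in every entry. The added first slots contribute $\beta k=O(T^{7/8})$, and the incomplete block contributes $O(B\sqrt T)$.
\end{proof}

\section{Lower bounds and AoI performance analysis}\label{sec:lower}
In this section packets are generated on arrival, in slots $0=A_0<A_1<\cdots$. The interarrival times $Y_i=A_i-A_{i-1}$ are i.i.d.\ with mean $1/\lambda$, and the policy may know their law. For a time-invariant penalty, we call $S$ \emph{$\eps$-fresh} if
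\[
\limsup_{T\to\infty}\frac{\E[J_S(T)]}T\le\alpha\lim_{T\to\infty}\frac{\E[J_{R_0}(T)]}T.
\]
Its number of wake-ups per update is
\[
b(S)=\liminf_{T\to\infty}\frac{\E[N_S(T)]}{\lambda T}.
\]

Given the seed and $Y_1,\dots,Y_{i-1}$, the \emph{planned} slots are those in which the UE would wake if no packet followed $A_{i-1}$. They do not depend on $Y_i$. A sleep policy follows them up to and including the first planned slot at or after $A_i$.

We shall sum conditional bounds over all $i$ with $A_{i-1}<T$. The expected number of terms is $\lambda T+o(T)$, and the part of the cost that falls after $T$ has expectation $o(T)$.

\subsection{Optimality for every $\eps$}
\begin{theorem}\label{thm:converse}
Let $\eps,\delta>0$.
\begin{enumerate}
\item There are a renewal traffic and a threshold $d$ such that every sleep policy that is $\eps$-fresh for $\one\{x\ge d\}$ has $b(S)\ge\beta-\delta$.
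\item For any bounded, subadditive energy function $w\not\equiv0$, they can be chosen so that every such policy has $\liminf_T\E[\mathcal E_S(T)]/\E[\mathcal E_{R_0}(T)]\ge\beta-\delta$.
\item Sleep policies cannot guarantee a competitive ratio below $1+1/\sqrt2$ for $J+cN$ for all penalties and costs, even with an additive constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an integer $n$, and let $c=n\eps$ and $Y=d+X$ with $X=\lceil nW\rceil$. The always-on UE violates the threshold in $X$ slots per update, and $\E[X]\le n/(2\eps)+1$. We claim that, for $d$ large, every sleep policy has
\begin{equation}\label{eq:claim}
\liminf_{T\to\infty}\frac{\E[V^d_S(T)+cN_S(T)]}{\lambda T}\ge n(\beta+\eps)-1.
\end{equation}

Consider the cycle $[A_{i-1}+d,A_i+d)$, and measure slots from its start. The packet arrives at offset $X$. Let $k$ be the number of planned offsets in $[0,X)$, and let $\tau\le\infty$ be the first one that is at least $X$. Within the cycle, the age is at least $d$ before $\tau$.

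If $\tau<X+d$, the cycle costs at least $\tau+c(k+1)$. Otherwise it costs at least $d+ck$. With $h=\lfloor d-c\rfloor$, the cost is in both cases at least $\min\{\tau,h\}+c(k+1)$.

Let $t_1<t_2<\cdots$ consist of the planned offsets in $[0,h)$ followed by all integers from $h$ on. Define $k'$ and $\tau'$ from this sequence. If $X\le h$, then $k'=k$ and $\tau'=\min\{\tau,h\}$. If $X>h$, then $k'\le X=\tau'$. So the cost is at least
\[
c+\tau'+ck'-(1+c)X\one\{X>h\}.
\]
For large $d$, the subtracted term has mean at most $1$. By \eqref{eq:W3} and the fact that $\Phi$ is $1$-Lipschitz,
\begin{align*}
\E[\tau'+ck']&=t_1+\sum_{j\ge1}(t_{j+1}-t_j+n\eps)\Fb(t_j/n)\\
&\ge t_1+n\Phi(t_1/n)\ge n\Phi(0)=n\beta.
\end{align*}
Summing over the cycles proves \eqref{eq:claim}.

An $\eps$-fresh policy has at most $\alpha(n/(2\eps)+1)$ violations per update. Since $\beta+\eps-\alpha/(2\eps)=\eps\beta$, inequality \eqref{eq:claim} gives
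\[
b(S)\ge\beta-\frac{1+\alpha}{n\eps}.
\]
Taking $n$ large proves 1).

For 2), fix $s\ge1$. Let $v_0=0$, let $v_{j+1}$ be the first slot of $S$ after $v_j+s$, and put $S'=\{0\}\cup\{v_j+s:j\ge0\}$. This is a sleep policy, because $v_{j+1}$ is known at $v_j+s$.

Each wake-up of $S$ is followed within $s$ slots by one of $S'$. So $S'$ has at most $s$ additional violations per update, and \eqref{eq:claim} gives $b(S')\ge\beta-(1+\alpha+s)/(n\eps)$. Subadditivity gives $\mathcal E_S\ge w(s)(N_{S'}-2)$, while $\mathcal E_{R_0}\le w(\infty)N_{R_0}$. Choose $s$ large and then $n$ large.

For 3), take $\eps=1/\sqrt2$. The reference $R_0$ costs at most $\sqrt2n+1$ per update, and \eqref{eq:claim} equals $(1+\sqrt2)n-1$. A guarantee on every sequence would also hold in expectation, so letting $n\to\infty$ proves the claim.
\end{proof}

Theorems~\ref{thm:quantile} and~\ref{thm:converse} identify the worst-case region. For $\alpha',\beta'>1$, a factor $\alpha'$ on all violation probabilities and $\beta'$ wake-ups per update can be guaranteed for every traffic law if and only if
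\begin{equation}\label{eq:region}
(\alpha'-1)(\beta'-1)\ge\tfrac12.
\end{equation}

\subsection{Bernoulli traffic and TAoI}
The leading term of $\beta$ does not depend on a special traffic law or on threshold penalties. Bernoulli traffic is the slotted form of the Poisson traffic of \cite{lin23}.

\begin{theorem}\label{thm:first}
Let $n\ge\eps^{-2}$ and $Y=\lceil nZ\rceil$, where $\Pr(Z>z)=e^{-H(z)}$. As $\eps\to0$, every $\eps$-fresh sleep policy has $b(S)\ge(1-o(1))/(2\eps)$ in each of the following cases:
\begin{enumerate}
\item Bernoulli traffic, $H(z)=z$, with penalty $\one\{x\ge a\}$ and $a=\lceil n\sqrt{2\eps}\rceil$;
\item Rayleigh traffic, $H(z)=z^2/2$, with the TAoI penalty.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=2\eps\le1$. Let $0\le t_1<t_2<\cdots$ be the planned offsets from $A_{i-1}$. Let $k$ count those below $Y$, and let $\tau$ be the next one. The packet waits $D=\tau-Y$ slots for a wake-up, and $\E[k]=\sum_je^{-H(t_j/n)}$.

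Since $H(Z)$ is exponential with mean one, a union bound over $j$ gives
\[
\Pr\big(H(\tau/n)-H(Z)\le y\big)\le(e^y-1)\E[k].
\]
For $\sigma=\min\{\eta,H(\tau/n)-H(Z)\}$, integration yields
\begin{equation}\label{eq:sigma}
\E[\sigma]\ge\eta-(e^\eta-1-\eta)\E[k].
\end{equation}

In case 1), suppose that $Y_i\ge a$. In the $\min\{D,a\}$ slots starting at $A_i$, the UE violates the threshold and the always-on UE does not. These intervals are disjoint for different such $i$. We have $\min\{D,a\}\ge n\sigma-1$ and $\Pr(Y<a)\le\sqrt\eta$. So the expected excess charged to packet $i$ is at least $n(\E[\sigma]-o(\eta))$. Freshness allows at most $\eps\E[Y]=n\eps(1+o(1))$ per update.

In case 2), packet $i$ adds exactly $Y_i$ to $\Delta_S-\Delta_{R_0}$ in each of the $D$ slots starting at $A_i$. We charge it for at most $2n$ of them. Since $\tau/n\ge\sqrt{Z^2+2\sigma}$,
\[
Y\min\{D,2n\}\ge\frac{n^2\sigma Z}{\sqrt{Z^2+2\eta}}-Y.
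\]
By dominated convergence and $\sigma\le\eta$, this charge has mean at least $n^2(\E[\sigma]-o(\eta))$. Freshness allows $\eps\E[Y(Y-1)/2]=n^2\eps(1+o(1))$ per update.

The error terms do not depend on the planned slots. Also $k$ is the number of wake-ups in $[A_{i-1},A_i)$. Averaging \eqref{eq:sigma} over the packets gives, in both cases,
\[
\eps+o(\eps)\ge2\eps-(e^{2\eps}-1-2\eps)\,b(S).\qedhere
\]
\end{proof}

\subsection{Comparison with DRX timers}
In slotted form, the mechanism of \cite{lin23,lin26} monitors $T_i$ slots after each reception. It then alternates $T_s$ sleeping slots with $T_o\ge1$ monitored slots until the next reception. The timers do not read timestamps, and this can cost an unbounded factor.

\begin{proposition}
Let $d\ge2$. Let $Y=d$ with probability $1/2$, and otherwise let $Y$ be uniform on $\{1,\dots,d-1\}$. For any $\eps$, every timer setting that is $\eps$-fresh for $\one\{x\ge d\}$ has $b(S)\ge d/8$.
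\end{proposition}
\begin{proof}
The always-on age never reaches $d$, so violations must have zero frequency. Every finite string of interarrival times has positive frequency, so no string may force a violation. To avoid one, a packet that ends an interarrival time $d$ must be received at once.

Let $\mathcal Z\subseteq\{1,\dots,d\}$ be the offsets after a reception at which the timers sleep. The string $(d,d)$ shows that $d\notin\mathcal Z$. If $\mathcal Z$ is nonempty, then $T_i+T_s<d$. For $1\le D\le T_s$, the second packet of the string $(d,\,T_i+T_s+1-D,\,d)$ is received with delay $D$, which forces $d-D\notin\mathcal Z$.

The last $T_s+1$ offsets therefore lie in one on-duration, and $T_o>T_s$. Every sleep in $\{1,\dots,d\}$ is thus followed there by a longer monitored period, so $|\mathcal Z|\le d/2$. A quarter of all packets end a string $(d,d)$. Apart from a vanishing fraction, each of them costs at least $d/2$ wake-ups.
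\end{proof}

On the same traffic, the quantile policy needs at most $\beta$ wake-ups per update for every $d$.

\section{Conclusion}\label{sec:end}
On a slotted, error-free downlink, the worst-case trade-off between age violations and wake-ups is exactly \eqref{eq:region}. For a known traffic law it is attained in every slot. Without the law it is attained in the long run, provided that the always-on TAoI is bounded. Fixed DRX timers can miss it by an unbounded factor.

Two refinements remain open. For TAoI alone, we determined the worst-case number of wake-ups only to first order as $\eps\to0$. For a bounded subadditive energy function, we located the optimal worst-case energy factor between $\beta$ and $\alpha\beta=\beta+\frac12+\eps$.

\end{document}
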